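# Incremental Secret Key Agreement at a Prescribed Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiterminal secret key agreement without helpers or wiretapper's side information, an infinitesimal amount of common randomness given to a subset of users raises the secrecy capacity at a certain rate. Chan, Al-Bashabsheh and Zhou showed that every minimal subset with positive rate has minimum size. We extend their theorem to every target rate $r$. Given an entropy oracle, a strongly polynomial local search finds a subset with rate at least $r^2/8$ that is no larger than any subset with rate at least $r$. Unless P = NP, this is optimal up to the constant.

We also settle the complexity question that they left open. For fixed $r\in(0,1]$, a smallest subset with rate at least $r$ can be found in strongly polynomial time if $r\in\{1/2,1\}$, and the problem is NP-hard otherwise. The best rate attainable with $k$ users can be approximated within a factor $1+k/e$, and the constant $1/e$ cannot be lowered unless P = NP.

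## I. Introduction

In the secret key agreement problem of Csiszár and Narayan [1], each user $i$ in a finite set $V$, with $|V|\ge2$, observes one component $\mathsf Z_i$ of a discrete memoryless source $\mathsf Z_V$. The users talk in public in order to produce a common key about which the discussion reveals almost nothing. Suppose that all users need the key and that the wiretapper has no side information. The largest key rate, or *secrecy capacity*, is then [1], [2]

$$
I(\mathsf Z_V)=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_V)}{|\mathcal P|-1},\tag{1.1}
$$

where $\mathcal P$ ranges over the partitions of $V$ with at least two blocks. This quantity is also known as the *multivariate mutual information* [3].

Chan, Al-Bashabsheh and Zhou [4] asked which users should receive extra common randomness in order to raise (1.1). They defined the *growth rate* $\rho_S$ of a subset $S$ as the gain in capacity per unit of added entropy, and the *growth rate of order $k$*, $\rho_k$, as the best such gain with $k$ users. Their main theorem states that the minimal sets with $\rho_S>0$, called *critical edges*, all have the same size. One can therefore decide efficiently whether $\rho_k>0$. They left the complexity of computing $\rho_k$ open and conjectured a formula for the rate of a critical edge.

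Their later paper [5] gives strongly polynomial algorithms for the rates of change and the largest usable increment of a given subset. In the related problem of network reinforcement [6], [7], one buys copies of given edges, whereas here one chooses the vertex set of a single new edge. We know of no earlier hardness result or approximation threshold for $\rho_k$.

This work extends the theorem on critical edges from positive rates to prescribed rates. We show that a suitably locally optimal set with rate at least $r^2/8$ is no larger than any set with rate at least $r$. The theorem of [4] is the case of very small $r$. Unless P = NP, no efficient algorithm avoids the square.

We then classify the fixed targets $r\in(0,1)$ for which a smallest set can be found exactly: the problem is tractable at $r=1/2$ and NP-hard at all the others. We also give asymptotically matching upper and lower bounds for approximating $\rho_k$ and the smallest size. Along the way, we find that all critical edges have the same rate, although the conjectured formula for it is false.

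Our starting point is the family of zero sets used in [4], which goes back to Narayanan [8]. The algorithm for $r=1/2$ rests on linear matroid parity [9], [10]. The two greedy bounds adapt the standard analyses of [11], [12].

## II. Motivation

A *pairwise independent network* (PIN) [13] is a source described by a multigraph on $V$. Each edge carries an independent uniform bit that is observed by its two ends.

Take the path $1-2-3-4-5$, whose secrecy capacity is one bit. Extra randomness is useless unless both user 1 and user 5 receive it, since each of them observes only one bit. If both belong to $S$, formula (3.2) below shows that $\rho_S$ is the reciprocal of the largest distance between consecutive members of $S$. Thus

$$
\rho_{\{1,5\}}=\tfrac14,\qquad \rho_{\{1,3,5\}}=\rho_{\{1,2,4,5\}}=\tfrac12 .
$$

The critical edge $\{1,5\}$ involves the fewest users, but it spends four added bits for each extra key bit. Suppose that we can afford only two. Both $\{1,3,5\}$ and $\{1,2,4,5\}$ meet this target, and neither does so after a user is removed. Minimal sets for a prescribed rate can therefore have different sizes, and deleting users one at a time no longer finds the best set.

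## III. Problem formulation

We write $S+u$ for $S\cup\{u\}$ and $S-v$ for $S\setminus\{v\}$. For a partition $\mathcal P$, the number of blocks that meet $S$ is denoted by $|\mathcal P|_S$. As in [4], algorithms access the source through an oracle for the entropies $H(\mathsf Z_B)$. All our hardness results hold for PINs given explicitly as multigraphs.

### A. Growth rates

**Definition 3.1.** Let $\mathsf Z_V^{S,\epsilon}$ be obtained by giving every user in $S$ the same random variable of entropy $\epsilon$, independent of $\mathsf Z_V$. Following [4], put

$$
\rho_S:=\lim_{\epsilon\downarrow0}\frac{I(\mathsf Z_V^{S,\epsilon})-I(\mathsf Z_V)}{\epsilon},\qquad \rho_k:=\max_{|S|\le k}\rho_S .
$$

For $r\in(0,1]$, the number of users needed for rate $r$ is

$$
\kappa(r):=\min\{|S|:\rho_S\ge r\}.\tag{3.1}
$$

A partition attaining (1.1) is *optimal*. The set $\Pi^*$ of optimal partitions has a unique finest member, the *fundamental partition* [3]. We denote its number of blocks by $\ell$. By [4, Theorem 4.1], every non-empty $S$ satisfies

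$$
\rho_S=\min_{\mathcal P\in\Pi^*}\frac{|\mathcal P|_S-1}{|\mathcal P|-1}.\tag{3.2}
$$

Hence every positive rate is a fraction with denominator less than $\ell$. Moreover $\kappa(1)=\ell$, which is attained by taking one user from each fundamental block [4, Proposition 4.1].

### B. Stable sets

We need a measure of how far a set is from reaching rate $1/t$.

**Definition 3.2.** For $t\ge1$, the *deficiency* of $S$ is

$$
d_t(S):=\max_{\mathcal P\in\Pi^*\cup\{\{V\}\}}\phi_t(\mathcal P,S),\qquad
\phi_t(\mathcal P,S):=|\mathcal P|-1-t\,(|\mathcal P|_S-1).
$$

By (3.2), $d_t(S)\ge0$, with equality iff $\rho_S\ge1/t$.

**Definition 3.3.** A set $S$ is *$t$-stable* if

1. it is inclusion-wise minimal with $\rho_S\ge 1/(2t)$, and
2. no set $S'=S-v+u$, with $v\in S$ and $u\notin S$, has both $\rho_{S'}\ge1/(2t)$ and $d_t(S')<d_t(S)$.

To exclude ties, we call $t$ *generic* if none of $t,2t,\dots,(\ell-1)t$ is an integer.

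## IV. Main results

Stability is a local condition, but it implies a global bound on size.

**Theorem 4.1.** *For any source, any $r\in(0,1]$ and any generic $t\ge 2(1+r)/r^2$, every $t$-stable set $S$ satisfies $|S|\le\kappa(r)$.*

**Corollary 4.1.** *Given a source and $r\in(0,1]$, one can find in strongly polynomial time a set $S$ with*

$$
|S|\le\kappa(r)\qquad\text{and}\qquad\rho_S\ge r^2/8 .
$$

*Proof.* See Appendix B for both statements. ∎

Consider $r=1/(\ell-1)$. Then $\kappa(r)$ is the least size of a set with positive rate, and the $t$-stable sets are exactly the critical edges. Theorem 4.1 thus contains [4, Theorem 4.3], which also serves as the base case of our proof.

The square in Corollary 4.1 is unavoidable.

**Theorem 4.2.** *There is an absolute constant $A$ such that, for every fixed rational $r\in(0,1/A)$, it is NP-hard to distinguish $\rho_k\ge r$ from $\rho_k\le Ar^2$, given a PIN and $k$. Hence, unless P = NP, no polynomial-time algorithm always finds a set with $|S|\le\kappa(r)$ and $\rho_S>Ar^2$.*

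*Proof.* See Appendix D. ∎

Critical edges also have more in common than their size. The next statement follows quickly from their description in [4], and we record it because later proofs depend on it.

**Theorem 4.3.** *Any two critical edges $T,T'$ satisfy $|\mathcal P|_T=|\mathcal P|_{T'}$ for every $\mathcal P\in\Pi^*$. In particular, they have the same growth rate and the same deficiencies.*

*Proof.* See Appendix A. ∎

This answers the question in [4, Appendix B] of whether critical edges share a rate. The value conjectured there, $(|T|-1)/(\ell-1)$, is incorrect.

**Example 4.1.** For a tree PIN, the optimal partitions are the partitions into two or more subtrees, and the only critical edge $T$ is the set of leaves [4]. Attach $m-1\ge2$ pendant edges and one path of $n$ edges to a central vertex. Then $|T|=m$ and $\ell=m+n$.

Cutting every edge of the path gives $n+1$ blocks, of which two meet $T$. Hence $\rho_T\le1/n$, whereas the conjectured value is $(m-1)/(m+n-1)$. For $m=n=3$, these numbers are $1/3$ and $2/5$.

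The next example shows that Theorem 4.1 needs the exchange condition, however large $t$ is.

**Example 4.2.** For every non-empty finite poset $\Theta$, Lemma D.1 constructs a PIN on $\Theta+o$, where $o$ is one extra user. Its optimal partitions are obtained by splitting a non-empty upward closed subset of $\Theta$ into singletons and keeping all remaining users in one block.

Let $\Theta$ have a top element $z$, elements $w_1,\dots,w_n$ below $z$, and two further elements below each $w_i$. By (3.2), the set consisting of $z$ and the $2n$ lowest elements has rate $1/(n+1)$. Removing any member lowers the rate to at most $1/(n+2)$. This minimal set has $2n+1$ users, yet the $n+2$ users $o,z,w_1,\dots,w_n$ already achieve rate at least $1/3$.

## V. Computing the best subset

We now consider algorithms that meet one of the two requirements, rate or size, and optimize the other. For exact computation, there is just one tractable target strictly between 0 and 1, unless P = NP.

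**Theorem 5.1.** *Fix a real number $r\in(0,1]$. If $r\in\{1/2,1\}$, a smallest set with $\rho_S\ge r$ can be found in strongly polynomial time for any source. For every other $r$, deciding whether $\rho_k\ge r$, given a PIN and $k$, is NP-hard.*

The case $r=1$ is from [4]. The theorem shows in particular that computing $\rho_k$ is NP-hard. Its approximability is as follows.

**Theorem 5.2.** *Given a source and $k$ with $\rho_k>0$, one can find in strongly polynomial time a set $S$ with $|S|\le k$ and*

$$
\frac{\rho_k}{\rho_S}\le\min\Big\{1+\frac ke,\ \frac8{\rho_k},\ \sqrt{8(\ell-1)}\Big\}.\tag{5.1}
$$

*Unless P = NP, no polynomial-time algorithm approximates $\rho_k$ for PINs within a factor $(1/e-\eta)k$ for all large $k$, for any fixed $\eta\in(0,1/e)$. The same holds for the factor $\beta\sqrt{|V|}$ and all large $|V|$, where $\beta>0$ is an absolute constant.*

Together with Theorem 4.2, this shows that each of the three terms in (5.1) has the right order. The number of users is much easier to approximate than the rate.

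**Theorem 5.3.** *Given a source and $r\in(0,1]$, one can find in strongly polynomial time a set with $\rho_S\ge r$ and $|S|\le(2+\ln\frac1r)\,\kappa(r)$. For every sufficiently small fixed rational $r$, achieving the factor $\ln\frac1r-O(\ln\ln\frac1r)$ for PINs is NP-hard.*

*Proof of Theorems 5.1–5.3.* See Appendix C for the algorithms and Appendix D for the hardness results. ∎

## VI. Conclusion

The theorem that minimal sets with positive growth rate are minimum extends to every target rate, provided that exchanges are allowed and the rate is squared, up to a constant factor. Unless P = NP, this loss is necessary for efficient algorithms, and $1/2$ is the only fixed target in $(0,1)$ that can be met optimally in polynomial time. We have not optimized the constant 8. Our results concern infinitesimal increments without helpers, and we leave open the corresponding questions for finite increments and for helpers.

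## Appendix A. Proofs of basic properties

Let $N$ be the set of the $\ell$ fundamental blocks. The quantities $\rho_S$ and $d_t(S)$ depend only on which of these blocks $S$ meets. In Appendices A–C we therefore regard $S$ as a subset of $N$, with one user chosen from each of its members.

For non-empty $B\subseteq N$, let

$$
g(B):=H(\mathsf Z_{\bigcup B})-\sum_{C\in B}H(\mathsf Z_C)+(|B|-1)I(\mathsf Z_V),
$$

and call $B$ a *zero set* if $g(B)=0$. We use the following facts from [4, Proposition B.1 and its proof], which builds on [8].

- The function $g$ is non-negative. The singletons and $N$ are zero sets.
- If two zero sets meet, their union and intersection are zero sets.
- The optimal partitions correspond exactly to the partitions of $N$ into two or more zero sets.

Let $\mathcal L$ be the set of all partitions of $N$ into zero sets, including $\{N\}$.

For $X\subseteq N$, the maximal zero sets disjoint from $X$ partition $N\setminus X$. We call them the *components* of $N\setminus X$ and denote their number by $c(X)$. Every zero set disjoint from $X$ lies in one component. Let $\mathcal P_X\in\mathcal L$ consist of these components and the singletons of $X$.

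The fundamental partition and $I(\mathsf Z_V)$ are computable in strongly polynomial time [4]. So is the smallest zero set containing a given pair $u,v$, by submodular function minimization [14] applied to $g$. The elements $u,v$ lie in the same component of $N\setminus X$ iff this set avoids $X$. After this preprocessing, our algorithms make no further use of entropies.

**Lemma A.1.** *Fix a field. Let $F(\mathcal P)$ be the space of functions on $N$ that are constant on each block of $\mathcal P$, taken modulo the constant functions. Put $L_v:=F(\mathcal P_{\{v\}})$. Then*

$$
\dim\sum_{v\in X}L_v=|X|+c(X)-1\qquad\text{for all }X\subseteq N.
$$

*In particular, $c$ is submodular.*

*Proof.* Since $\dim F(\mathcal P_X)=|X|+c(X)-1$, it suffices to show that $F(\mathcal P_{X+v})=F(\mathcal P_X)+L_v$ for $v\notin X$.

Let $E$ be the block of $\mathcal P_X$ containing $v$. Then $\mathcal P_{X+v}$ is obtained by replacing $E$ with its non-empty intersections $E\cap G$, for $G\in\mathcal P_{\{v\}}$. Every other block $E'$ of $\mathcal P_X$ is a zero set avoiding $v$, so it lies in a single $G$. Thus $\mathcal P_{X+v}$ refines both partitions, which gives one inclusion. The other follows from

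$$
\mathbf 1_{E\cap G}=\mathbf 1_G-\sum_{E'\in\mathcal P_X\setminus\{E\}:\ E'\subseteq G}\mathbf 1_{E'}.\qquad∎
$$

**Lemma A.2.** *For $t\ge1$,*

$$
d_t(S)=\max_{X\subseteq N\setminus S}\big[\,|X|-(t-1)(c(X)-1)\,\big].\tag{A.1}
$$

*The function $d_t$ is supermodular, and $0\le d_t(S)-d_t(S+v)\le t$. Both $d_t(S)$ and $\rho_S$ can be computed in strongly polynomial time.*

*Proof.* If $X\cap S=\emptyset$, then $|\mathcal P_X|_S\le c(X)$, so $\phi_t(\mathcal P_X,S)$ is at least the bracket in (A.1).

Conversely, let $\mathcal P$ maximize $\phi_t(\cdot,S)$. Its blocks that miss $S$ are singletons, since splitting a larger one would increase $\phi_t$. Let $X$ be their union. Then $c(X)\le|\mathcal P|_S$, and

$$
\phi_t(\mathcal P,S)=|X|-(t-1)(|\mathcal P|_S-1)
$$

is at most the bracket. This proves (A.1).

The bracket is supermodular in $X$ by Lemma A.1. If $X$ avoids $S$ and $X'$ avoids $S'$, then $X\cap X'$ avoids $S\cup S'$ and $X\cup X'$ avoids $S\cap S'$. Hence $d_t$ is supermodular. The bound on its differences holds because $|\mathcal P|_{S+v}-|\mathcal P|_S\in\{0,1\}$.

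Finally, (A.1) is one submodular function minimization, and $\rho_S$ is found by testing its $O(\ell^2)$ possible values. ∎

A non-empty subset $T$ of a zero set $C$ *generates* $C$ if no zero set properly contained in $C$ contains $T$. Equivalently, $T$ meets at least two blocks of every partition of $C$ into two or more zero sets. The critical edges are the minimal generators of $N$. The sets $D_v$ below are those of [4, Lemma 4.1 and Theorem 4.4], constructed inside $C$.

**Lemma A.3.** *Let $T$ be a minimal generator of a zero set $C$, with $|T|\ge3$. There are disjoint sets $D_v\subseteq C$, for $v\in T$, such that $v\in D_v$ and $C\setminus D_v$ is a zero set. If $T'$ consists of one element from each $D_v$, then $|\mathcal P|_{T'}=|\mathcal P|_T$ for every partition $\mathcal P$ of $C$ into zero sets.*

*Proof.* For $v\in T$, choose a maximal zero set $C_v\subsetneq C$ containing $T-v$, and put $D_v:=C\setminus C_v$. Then $v\in D_v$. For $v\ne w$, the sets $C_v$ and $C_w$ meet because $|T|\ge3$. Their union is a zero set containing $T$, so it equals $C$. Hence $D_v\cap D_w=\emptyset$.

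If a zero set $E\subseteq C$ meets both $D_v$ and $C_v$, then $E\cup C_v=C$ by maximality, and so $E\supseteq D_v$. Consequently, representatives of $D_v$ and $D_w$ share a block of $\mathcal P$ iff that block contains $D_v\cup D_w$. This condition does not depend on the representatives. ∎

*Proof of Theorem 4.3.* If all critical edges have size two, each meets exactly two blocks of every optimal partition. Otherwise, apply Lemma A.3 with $C=N$ to a critical edge of size at least three. Every generator of $N$ meets each $D_v$, and every choice of one element from each $D_v$ generates $N$. These choices are therefore exactly the critical edges, and the lemma gives the claim. ∎

## Appendix B. Proof of Theorem 4.1

We will split a stable set into minimal generators of $h+1$ disjoint zero sets. A competing set of rate $r$ can save only $O(h/r)$ users inside these zero sets, while it must spend at least $(tr-1)h$ users outside them. Two lemmas are needed.

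Say that $S$ is *$t$-dense* in a zero set $C$ if $\phi_t(\mathcal P',S)\le0$ for every partition $\mathcal P'$ of $C$ into zero sets, including $\{C\}$. In that case $S\cap C$ generates $C$, and $S$ is also $t'$-dense in $C$ for all $t'\ge t$. For $\mathcal P\in\mathcal L$, let $\mathcal P\vee C\in\mathcal L$ be obtained by merging all blocks that meet $C$.

**Lemma B.1.** *If $S$ is $t$-dense in $C$, then $\phi_t(\mathcal P,S)\le\phi_t(\mathcal P\vee C,S)$ for all $\mathcal P\in\mathcal L$. For generic $t$, equality implies $\mathcal P\vee C=\mathcal P$.*

*Proof.* Suppose that $j$ blocks meet $C$ and that $j'$ of these meet $S$. Their intersections with $C$ form a partition $\mathcal P'$ of $C$ into zero sets, with $|\mathcal P'|=j$ and $1\le|\mathcal P'|_S\le j'$. Merging changes $\phi_t$ by

$$
t(j'-1)-(j-1)\ge-\phi_t(\mathcal P',S)\ge0 .
$$

For generic $t$, the change is zero only if $j'=j=1$. ∎

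**Lemma B.2.** *Let $C_0,\dots,C_h$ be disjoint zero sets with union $R$, and let $Y_i\subseteq C_i$. Suppose that, for each $i$, every component of $N\setminus Y_i$ meets $R$. Then at most $h$ components of $N\setminus\bigcup_iY_i$ miss $R$.*

*Proof.* For non-empty $J\subseteq\{0,\dots,h\}$, put $Y_J:=\bigcup_{i\in J}Y_i$. We show by induction that at most $|J|-1$ components of $N\setminus Y_J$ miss $R$. The case $|J|=1$ is the hypothesis.

Let $|J|\ge2$. For $i\in J$, let $E_i$ be the component of $N\setminus Y_{J-i}$ containing $C_i$. Passing from $Y_{J-i}$ to $Y_J$ replaces $E_i$ by the non-empty sets $E_i\cap G$, where $G$ is a component of $N\setminus Y_i$. All other components are unchanged.

Call such a $G$ *$i$-bad* if $E_i\cap G$ is non-empty and misses $R$. An $i$-bad set misses $C_i$, since $C_i\subseteq E_i\cap R$. To complete the induction, it suffices to find an index with at most one bad set.

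If bad sets exist, choose $i$ and an $i$-bad $G$ with $|G|$ as small as possible. Since $G$ meets $R$, it is not contained in $E_i$. Thus $G\cup E_i$ is a zero set larger than $E_i$, and so $G$ meets $Y_j$ for some $j\in J-i$. The zero set $C_j$ avoids $Y_i$ and meets $G$, hence $C_j\subseteq G$.

Suppose that there are two $j$-bad sets. As $C_i$ lies in a single component of $N\setminus Y_j$, one of the two, say $G'$, misses $C_i$. Then $G'\cup E_j$ is a zero set that avoids $Y_i$ and contains $C_j$, so it lies in $G$. Since $G'$ misses $C_j$, we get $|G'|<|G|$, a contradiction. Hence $j$ is the required index. ∎

*Proof of Theorem 4.1.* Put $\lambda:=1/r$, so that $t\ge2\lambda(\lambda+1)$. Let $S$ be $t$-stable, and let $S^*$ be any set with $\rho_{S^*}\ge r$.

*Step 1: a decomposition of $S$.* Let $\mathcal Q\in\mathcal L$ maximize $\phi_t(\cdot,S)$. Let $C_0,\dots,C_h$ be its blocks that meet $S$, and let $R$ be their union. The other blocks are singletons.

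Replacing $C_i$ by a partition $\mathcal P'$ of it changes the value by $\phi_t(\mathcal P',S)$, so $S$ is $t$-dense in each $C_i$. By Lemma B.1, no maximizer splits any $C_i$, and so $\mathcal Q$ refines every maximizer. Since $\mathcal Q$ was arbitrary, the maximizer is unique.

We claim that $S\cap C_i$ is a minimal generator of $C_i$. It is a generator by density. Suppose that it remains one after some element $v$ is removed. Every partition $\mathcal P'$ of $C_i$ into two or more zero sets then satisfies

$$
|\mathcal P'|_S-1\le|\mathcal P'|_{S-v}\le2(|\mathcal P'|_{S-v}-1).
$$

Hence $S-v$ is $2t$-dense in $C_i$. For every $\mathcal P\in\mathcal L$, Lemma B.1 gives

$$
\phi_{2t}(\mathcal P,S-v)\le\phi_{2t}(\mathcal P\vee C_i,S-v)=\phi_{2t}(\mathcal P\vee C_i,S)\le0,
$$

contradicting the minimality of $S$.

If $h=0$, then $|\mathcal Q|-1=\phi_{2t}(\mathcal Q,S)\le0$, so $C_0=N$ and $S$ is a critical edge. The set $S^*$ contains a critical edge, which has the same size, and we are done. From now on, assume $h\ge1$.

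For each $i$ with $|S\cap C_i|\ge3$, let $D_v\subseteq C_i$, for $v\in S\cap C_i$, be the sets given by Lemma A.3.

*Step 2: for each such $v$, every component of $N\setminus D_v$ meets $R$.* Suppose that a component $K$ misses $R$. Choose $u\in K$ and put $S':=S-v+u$.

Given $\mathcal P\in\mathcal L$, let $E$ be its block containing $u$. If $E$ meets $D_v$, choose $v'\in E\cap D_v$. Otherwise $E\subseteq K$, so $E$ misses $S$, and we choose $v':=v$. In both cases, the set $S'':=S-v+v'$ satisfies $|\mathcal P|_{S'}\ge|\mathcal P|_{S''}$. By Lemma A.3, $S''$ is $t$-dense in $C_i$. For $x\in\{t,2t\}$, it follows that

$$
\phi_x(\mathcal P,S')\le\phi_x(\mathcal P,S'')\le\phi_x(\mathcal P\vee C_i,S'')=\phi_x(\mathcal P\vee C_i,S)\le d_x(S).
$$

Taking $x=2t$ gives $\rho_{S'}\ge1/(2t)$. For $x=t$, equality throughout would force $\mathcal P=\mathcal P\vee C_i=\mathcal Q$, by Lemma B.1 and the uniqueness of $\mathcal Q$. But $|\mathcal Q|_{S'}=|\mathcal Q|_{S''}+1$, so the first inequality is then strict. Hence $d_t(S')<d_t(S)$, contradicting stability.

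*Step 3: the users inside $R$.* If $|S\cap C_i|\le2$, put $Y_i:=\emptyset$. Otherwise, fix $s_i\in S\cap C_i$ and put

$$
B_i:=\{v\in (S\cap C_i)-s_i:\ D_v\cap S^*=\emptyset\},\qquad Y_i:=\bigcup_{v\in B_i}D_v .
$$

As the sets $D_v$ are disjoint and non-empty, in either case

$$
|S\cap C_i|\le2+|Y_i|+|S^*\cap C_i|.\tag{B.1}
$$

Also, $C_i\setminus Y_i$ is a zero set, since it is either $C_i$ or an intersection of zero sets containing $s_i$.

We check that every component $K$ of $N\setminus Y_i$ meets $R$. This is clear if $Y_i=\emptyset$. Otherwise, for $v\in B_i$, let $K_v$ be the component of $N\setminus D_v$ containing $K$. By maximality, $K=\bigcap_{v\in B_i}K_v$. If all the $K_v$ contain $s_i$, then so does $K$. If some $K_v$ does not, it misses the zero set $C_i\setminus D_v$ and hence all of $C_i$. Then $K=K_v$, which meets $R$ by Step 2.

Put $Y:=\bigcup_iY_i$. By Lemma B.2, at most $h$ components of $N\setminus Y$ miss $R$. At most $h+1$ components meet $R$, because each $C_i\setminus Y_i$ lies in one component. Thus $c(Y)\le2h+1$.

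Since $Y$ avoids $S^*$ and $d_\lambda(S^*)=0$, formula (A.1) gives $|Y|\le2h(\lambda-1)$. Summing (B.1), we obtain

$$
|S|\le 2+2h\lambda+|S^*\cap R|.\tag{B.2}
$$

*Step 4: the users outside $R$.* We have $|\mathcal Q|-1>th$, because $\phi_t(\mathcal Q,S)\ge0$ and $th$ is not an integer. Therefore

$$
\lambda\,(h+|S^*\setminus R|)\ge\lambda(|\mathcal Q|_{S^*}-1)\ge|\mathcal Q|-1>2\lambda(\lambda+1)h .
$$

It follows that $|S^*\setminus R|>2h\lambda+h\ge2h\lambda+1$. Combining this with (B.2) gives $|S|<|S^*|+1$, as required. ∎

*Proof of Corollary 4.1.* Round $r$ up to the nearest fraction with denominator less than $\ell$. This does not change $\kappa(r)$. If now $r=1$, output $N$.

Otherwise, put $\lambda:=1/r$ and $t:=4\lambda^2-\ell^{-4}$. We have $t\ge2\lambda(\lambda+1)$ because $\lambda-1\ge1/\ell$. A fraction with denominator less than $\ell$ either equals $4\lambda^2$ or differs from it by more than $\ell^{-3}$, so $t$ is generic.

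Start from $S=N$. While $S$ is not $t$-stable, perform a deletion or an exchange that shows this, using Lemma A.2 to find it. The value of $d_t$ on a non-empty set is determined by a pair $(|\mathcal P|,|\mathcal P|_S)$, so it takes at most $\ell^2$ values. There are thus at most $\ell^2$ exchanges between consecutive deletions, and $O(\ell^3)$ moves in all. The final set has $\rho_S\ge1/(2t)\ge r^2/8$, and Theorem 4.1 bounds its size. ∎

## Appendix C. Algorithms for Section V

*Rate $1/2$ in Theorem 5.1.* Work over $\mathbb F_p$ for a prime $\ell<p\le2\ell$. Put $M:=N\setminus S$. By Lemmas A.1 and A.2, $\rho_S\ge1/2$ iff

$$
\dim\sum_{v\in X}L_v\ge2|X|\qquad\text{for all }X\subseteq M.\tag{C.1}
$$

We seek the largest such $M$. Fix a basis $w_{v,1},w_{v,2},\dots$ of each $L_v$.

Rado's theorem [15] states that finitely many sets of vectors have linearly independent representatives iff any $j$ of the sets span a space of dimension at least $j$. Apply it to two copies of each basis. Then (C.1) holds iff one can choose two basis vectors for each $v\in M$ so that all $2|M|$ vectors are independent.

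In the linear matroid parity problem, one is given pairs of vectors and seeks the largest collection of pairs whose vectors are jointly independent. It can be solved deterministically with polynomially many field operations [9], [10]. To build an instance, add to the ambient space a separate direct summand $\mathbb F_p^2$ for each $v$, with vectors written $(a,b)_v$. Give $v$ the *ordinary* pairs $\{w_{v,i},(1,i)_v\}$ and one *idle* pair $\{(1,0)_v,(0,1)_v\}$.

A feasible collection contains at most two pairs of each $v$. If it contains two, both are ordinary. The set $M$ of elements with two pairs therefore satisfies (C.1), and the collection has at most $\ell+|M|$ pairs.

Conversely, let $M$ satisfy (C.1). Take the two ordinary pairs supplied by Rado's theorem for each $v\in M$, and the idle pair for every other $v$. The vectors $(1,i)_v$ are pairwise independent, so this is a feasible collection of $\ell+|M|$ pairs. An optimal collection thus yields a largest $M$. ∎

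The remaining algorithms use *greedy steps*, each of which adds the element that decreases $d_t$ the most. For any sets $S$ and $S^*$, Lemma A.2 gives

$$
d_t(S)-d_t(S^*)\le d_t(S)-d_t(S\cup S^*)\le\sum_{v\in S^*}\big[d_t(S)-d_t(S+v)\big].\tag{C.2}
$$

If $|S^*|\le k$, a greedy step therefore reduces $d_t(S)-d_t(S^*)$ to at most $1-1/k$ times its previous value.

*The upper bound in Theorem 5.2.* Assume $k\le\ell$. We can try all $O(\ell^2)$ candidates for $\rho_k$ and keep the best output of size at most $k$, so we may suppose that $\rho_k$ is known.

Corollary 4.1 with $r=\rho_k$ gives $|S|\le k$ and $\rho_S\ge\rho_k^2/8$. Being positive, $\rho_S$ is also at least $1/(\ell-1)$. Hence $\rho_S^2\ge\rho_k^2/(8(\ell-1))$. This proves the last two bounds in (5.1).

For the first bound, put $t:=1/\rho_k$ and let $S^*$ attain $\rho_k$. Find a critical edge $T$ by deleting elements from $N$, and put $j:=k-|T|$. The set $S^*$ contains a critical edge $T^*$, and $|S^*\setminus T^*|\le j$. By Theorem 4.3 and Lemma A.2,

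$$
d_t(T)=d_t(T^*)\le tj .
$$

After $j$ greedy steps from $T$, we obtain a set $S$ with $|S|\le k$ and

$$
d_t(S)\le tj\,e^{-j/k}\le tk/e .
$$

Since $S\supseteq T$, every optimal partition has $|\mathcal P|_S\ge2$. Therefore

$$
\frac{|\mathcal P|-1}{|\mathcal P|_S-1}\le t+d_t(S)\le t\Big(1+\frac ke\Big),
$$

and (3.2) completes the proof. ∎

*The upper bound in Theorem 5.3.* We may assume $r\ge1/(\ell-1)$. Put $t:=\lfloor1/r\rfloor$, and take greedy steps from $\emptyset$ until $d_t(S)=0$. The resulting set has rate at least $1/t\ge r$.

Let $S^*$ attain $k:=\kappa(r)$. Then

$$
d_t(S^*)\le(1/r-t)(k-1)\le k-1,\qquad d_t(\emptyset)-d_t(S^*)\le tk .
$$

After at most $\lceil k\ln t\rceil$ steps, we have $d_t(S)\le2k-1$. The function $d_t$ is integer-valued and $d_t(N)=0$. By (C.2) with $N$ in place of $S^*$, each further step decreases $d_t$ by at least one. There are thus at most $k\ln t+2k$ steps. ∎

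## Appendix D. Hardness results

We use three known results.

- **(H1)** [16] There is $\delta\in(0,1)$ for which the following is NP-hard. Given an integer $j$ and a graph with $m$ vertices and maximum degree 3, distinguish whether its smallest vertex cover has size at most $j$ or more than $j+\delta m$.
- **(H2)** ([17], in the form given in [18, Proposition 3.2]) For every $\eta\in(0,1/e)$, the following is NP-hard. Given $j$ and subsets of a finite set $\Omega$, each of size $|\Omega|/j$, distinguish whether some $j$ of them cover $\Omega$ or every $j$ of them leave at least $(1/e-\eta)|\Omega|$ points uncovered.
- **(H3)** [19] For every sufficiently large fixed $\Delta$, it is NP-hard to approximate a minimum dominating set in graphs of maximum degree $\Delta$ within a factor $\ln\Delta-O(\ln\ln\Delta)$.

All our reductions pass through posets. An *up-set* is an upward closed subset.

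**Lemma D.1.** *For every non-empty finite poset $\Theta$, one can construct in polynomial time a PIN on $V=\Theta+o$ whose optimal partitions are exactly*

$$
\{V\setminus U\}\cup\{\{u\}:u\in U\},\qquad U\text{ a non-empty up-set of }\Theta .
$$

*Consequently, $\rho_S\le\sigma(S):=\min_U|S\cap U|/|U|$, with equality if $o\in S$.*

*Proof.* Let $n:=|\Theta|$. Draw an arc $u\to v$ whenever $u<v$. Add parallel arcs $o\to v$ until each $v\in\Theta$ has in-degree $n$. Every $v$ receives at least one arc from $o$. The PIN is the underlying multigraph.

The numerator in (1.1) counts the edges between different blocks, so it is the sum over blocks of the number of entering arcs. A block avoiding $o$ is entered by all $n$ arcs into one of its minimal elements, and by at least one more arc for each of its other elements. The block containing $o$ is entered by no arc iff its complement is an up-set. The numerator is thus at least $n(|\mathcal P|-1)$, with equality exactly for the stated partitions. The last claim follows from (3.2). ∎

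*Hardness in Theorem 5.1.* Fix $r\in(0,1)\setminus\{1/2\}$. Let $\tau(\Theta)$ be the least size of a set $S\subseteq\Theta$ with $\sigma(S)\ge r$. By Lemma D.1, the PIN of two disjoint copies of $\Theta$ has $\kappa(r)\in\{2\tau(\Theta),2\tau(\Theta)+1\}$. It therefore has $\rho_{2j+1}\ge r$ iff $\tau(\Theta)\le j$. It suffices to reduce vertex cover to the latter problem.

Choose positive integers $n_1,n_2$ such that $a:=\lfloor rn_1\rfloor$, $b:=\lceil rn_2\rceil$ and $\theta:=rn_1-a$ satisfy

$$
0<\theta\le\min\{r,1/3\},\qquad 2(b-rn_2)<\theta,\qquad b<n_2 .
$$

If $r$ is rational, its reduced denominator is at least 3. Take that denominator as $n_2$ and choose $n_1$ with $\theta=1/n_2$. If $r$ is irrational, such integers exist because its multiples are dense modulo 1.

Let a graph of maximum degree 3 have $m$ vertices, edge set $E$, and a smallest vertex cover of size $\nu$. Form a chain $K_f$ of $n_1$ elements for each edge $f$, and a chain $K_v$ of $n_2$ elements for each vertex $v$. Place the least element of $K_f$ below the chains of both ends of $f$. We claim that this poset has

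$$
\tau(\Theta)=a|E|+bm+\nu .
$$

For the upper bound, select the top $a$ elements of each $K_f$. Select the top $b+1$ elements of $K_v$ if $v$ is in a fixed smallest cover, and the top $b$ otherwise. For an up-set $U$, consider the contribution of each chain to $|S\cap U|-r|U|$.

Since $a\ge r(n_1-1)$ and $b\ge rn_2$, the contribution is non-negative except for chains $K_f\subseteq U$, each of which contributes $-\theta\ge-1/3$. For such an $f$, the chain of a covering end also lies in $U$ and contributes at least 1. Each vertex lies on at most three edges, so the total is non-negative.

For the lower bound, let $\sigma(S)\ge r$. Each $K_v$ is an up-set, so it contains at least $b$ elements of $S$. Each $K_f$ without its least element is an up-set, so $|S\cap K_f|\ge r(n_1-1)>a-1$. For $f=uv$, the up-set $K_f\cup K_u\cup K_v$ contains at least $rn_1+2rn_2>a+2b$ elements of $S$. One of these three chains therefore exceeds its quota of $a$ or $b$.

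Take $v$ for each chain $K_v$ that exceeds its quota, and one end of $f$ for each such $K_f$. This is a vertex cover of size at most $|S|-a|E|-bm$. The claim follows, and (H1) completes the proof. ∎

For the approximation bounds, consider $m$ sets, each of size at most $s$, whose union is $\Omega$. Given positive integers $q$ and $W$, form a poset with three levels:

- $q$ incomparable top elements, above all other elements;
- one middle element for each set;
- $W$ bottom copies of each point, below the sets that contain that point.

**Lemma D.2.** *The PIN of this poset has the following properties.*

*(a) If $j$ sets cover $\Omega$, then some $S$ of size $j+q+1$ has $1/\rho_S\le\max\{1+m/q,\ Ws\}$.*

*(b) From any $S$ with $\rho_S>0$, one can efficiently obtain $i\le|S|-q$ sets such that the number $x$ of points they leave uncovered satisfies*

$$
q+(m-i)+Wx\le q/\rho_S .
$$

*Proof.* (a) Let $S$ consist of $o$, the top elements and the cover. An up-set consisting only of top elements lies in $S$. Any other up-set $U$ contains all top elements. If it contains $i$ sets of the cover, then $|S\cap U|=q+i$ and $|U|\le q+m+iWs$. Apply Lemma D.1.

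(b) The set $S$ contains all top elements, since each of them forms an up-set. Take the sets that belong to $S$ and, for each bottom element of $S$, one set containing its point. The top elements, the $m-i$ sets not taken, and the copies of the uncovered points form an up-set. It meets $S$ only in the top elements, so Lemma D.1 gives the inequality. ∎

*Proof of Theorem 4.2.* Put $A:=36/\delta$ and $\lambda:=1/r$, so that $\lambda\ge6$. Take an instance of (H1) with $m\ge\max\{\lambda,2/\delta\}$. Regard its edges as points and its vertices as sets, with $s=3$. Choose

$$
q:=\Big\lceil\frac m{\lambda-1}\Big\rceil\le\frac{3m}\lambda,\qquad W:=\Big\lfloor\frac\lambda3\Big\rfloor\ge\frac\lambda6,\qquad k:=j+q+1 .
$$

If there is a vertex cover of size $j$, Lemma D.2(a) gives $\rho_k\ge r$. In the other case, any $j+1$ vertices leave more than $\delta m-1\ge\delta m/2$ edges uncovered. Lemma D.2(b) then gives

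$$
\rho_k\le\frac{q}{W\delta m/2}\le Ar^2 .
$$

An algorithm as described in the theorem would return at most $k$ users in the first case and more than $k$ in the second. ∎

*Hardness in Theorem 5.2.* The preceding construction also works with $\lambda:=m$. It then has $|V|\le m^2$ for large $m$, and the two cases differ by a factor of at least $m/A\ge\sqrt{|V|}/A$. Any positive $\beta<1/A$ therefore has the stated property.

Next, take an instance of (H2). We may assume that the sets together cover $\Omega$. We may also assume that $j$ is large, since instances with bounded $j$ can be solved by enumeration. Put

$$
s:=|\Omega|/j,\qquad q:=1,\qquad W:=m+1,\qquad k:=j+2 .
$$

If $j$ sets cover $\Omega$, then $1/\rho_k\le Ws$ by Lemma D.2(a). In the other case, any $j+1$ sets leave at least $((1/e-\eta)j-1)s$ points uncovered. By Lemma D.2(b),

$$
1/\rho_k\ge\big((1/e-\eta)j-1\big)Ws>(1/e-2\eta)\,k\,Ws
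$$

for large $j$. Since $\eta$ can be arbitrarily small, the claim follows. ∎

*Hardness in Theorem 5.3.* Put $\lambda:=1/r$, $W:=\lceil\ln\lambda\rceil$ and $s:=\lfloor(\lambda-1)/W\rfloor$. Take a graph with $m$ vertices and maximum degree $\Delta:=s-1$, and use its closed neighborhoods as the sets. Its domination number $j$ is at least $m/s$. Put $q:=\lceil m/(\lambda-1)\rceil$, so that $q\le j/W+1$. By Lemma D.2(a),

$$
\kappa(r)\le(1+1/W)j+2 .
$$

If $\rho_S\ge r$, Lemma D.2(b) gives

$$
q+m-i+Wx\le\lambda q<q+m+\lambda ,
$$

and so $x<(i+\lambda)/W$. Adding the $x$ undominated vertices yields a dominating set of size at most $(1+1/W)|S|+\lambda$.

An approximation factor $\alpha\le\ln\lambda$ for $\kappa(r)$ thus yields a dominating set of size at most

$$
\alpha(1+1/W)^2j+O(\lambda)\le(\alpha+3)j+O(\lambda).
$$

As $\lambda$ is fixed and $j\ge m/s$, this is at most $(\alpha+4)j$ for all large graphs. Since $\ln\Delta=\ln\lambda-O(\ln\ln\lambda)$, the claim follows from (H3). ∎
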